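# Instance-Optimal Wasserstein Ambiguity Radii on Compact Domains, up to Constants, and the Value of Density Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine, up to constants, how small a valid Wasserstein ambiguity ball around the empirical distribution can be at each data-generating distribution. The setting is i.i.d. sampling on a compact metric space, with any finite order $p\ge1$ and any confidence of at least $0.95$. We construct a data-driven radius that covers every distribution. At every distribution, its quantile at the prescribed confidence is within a factor $Cp^2$ of that of any other valid radius, where $C$ is universal. We then allow ambiguity sets of any shape and center that are told the density up to a factor of two. On compact subsets of $\mathbb R^d$, their optimal worst-case diameter is characterized up to a factor $C_pd$. In particular, the empirical distribution is locally minimax at every distribution up to this factor, with no logarithmic loss. For $p\le2$, the linear dependence on $d$ cannot be improved.**

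## I. Introduction

A distributionally robust decision is only as useful as the ambiguity set behind it. A set that misses the true distribution gives a false certificate, and a set that is too large gives a timid decision. Boskos, Cortés, and Martínez [1] ask for sets that have a prescribed coverage and are otherwise as small as possible. To shrink their sets, they impose pointwise bounds on the unknown density. Their radii are fixed before the data are seen and are not compared with a lower bound. Two questions remain. How small can a valid set be at the distribution that actually generates the data? And how much are density bounds worth?

*Literature review:* Wasserstein balls around the empirical distribution are widely used in distributionally robust optimization (DRO) because of their dual reformulations [11], [21]. Their coverage usually rests on a priori concentration bounds [10], [27], which must accommodate the least favorable distribution of a class. For $p=1$, the error is the supremum of an empirical process, and it can be estimated by symmetrization or resampling [15], [20]. For $p>1$, applying bounded differences to $W_p^p$ leaves an additive term of order $N^{-1/(2p)}$ [27], which may be much larger than the error itself. Negative Sobolev and Besov norms give sharper comparisons for suitably regular measures [18], [23], [25], but no single norm controls $W_p$ in general [23]. Data-dependent bounds are computed by integer programming in [9], and radii are calibrated by simulation over parametric classes in [24]. Confidence sets that adapt to Besov smoothness are constructed in [5] for $p\le2$.

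The closest work on instance optimality is that of Feldman, McMillan, Sivakumar, and Talwar [8]. We adopt their benchmark, a competitor who knows the density up to a constant factor. They study estimation in $W_1$, also under privacy constraints, with guarantees up to polylogarithmic factors.

*Statement of contributions:* We work throughout with a compact domain, a finite order $p$, and a confidence of at least $0.95$.

1. We construct a radius that is valid for all distributions (Theorem 5.1). Up to factors of order $p$, its size is the expected empirical error plus a Hellinger modulus of continuity (Theorem 5.5). No valid radius around the empirical distribution is of smaller order at any distribution (Theorem 6.1).
2. In $\mathbb R^d$, we characterize the best ambiguity sets under factor-two density bounds, up to a factor $C_pd$ (Theorem 6.2). The bounds restrict the modulus to the distributions they allow, and they reduce the other term by at most $C_pd$. A gain of order $d$ does occur for $p\le2$ (Proposition 6.7).

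Both results rest on a family of norms that describes $W_p$ around an arbitrary measure (Proposition 5.2). For $p=1$, the first result is close to classical empirical process theory. To our knowledge, it is new for $p>1$, and the second result is new for every $p$. We do not optimize numerical constants.

## II. Preliminaries

*Notation:* $\Omega$ is a compact metric space with at least two points. Its metric is written $|x-y|$, and $\mathcal P(\Omega)$ is the set of its Borel probability measures. We write $\mu f=\int f\,d\mu$. When $\Omega\subset\mathbb R^d$, the metric may come from any norm. The order $p\in[1,\infty)$ is fixed. The constant $C$ is universal, while $C_p,c_p>0$ depend only on $p$. All three may change from line to line. The $\sigma_i$ are independent uniform signs, and $P_n$ is the empirical distribution of $n$ independent samples from $P$.

*Distances:* The $p$th power of the Wasserstein distance is jointly convex. Kantorovich duality [26] states that
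$$W_p^p(\mu,\nu)=\max\{\mu\varphi-\nu\psi:\ \varphi,\psi\in C(\Omega),\ \varphi(x)-\psi(y)\le|x-y|^p\}.\tag{1}$$
The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is at most the total variation distance, and $H^2(P,(1+h)P)\le Ph^2/2$. The affinity $1-H^2$ is multiplicative over products.

*Probability theory:* We use the following facts. Every seminorm below is a supremum of countably many linear functionals.

**(F1)** If $Y_1,\dots,Y_m\ge0$ are independent with mean $\gamma$, then $\mathbb P(\sum_iY_i\le(m+1)\gamma)\ge1/13$ [7].

**(F2)** Let $Z=\sup_g|(P_n-P)g|$, where $\operatorname{Var}_Pg\le v$ and $|g-Pg|\le B$ for each $g$. Then $\operatorname{Var}Z\le(v+2B\,\mathbb EZ)/n$. Moreover, $Z\le2\mathbb EZ+\sqrt{2vu/n}+2Bu/n$ with probability at least $1-e^{-u}$ [2, Chs. 11, 12].

**(F3)** Let $S=\sum_i\sigma_i\xi_i$ with fixed vectors $\xi_i$. Multiplying the $\xi_i$ by scalars in $[-1,1]$ does not increase $\mathbb E\|S\|$. Composing all $f$ with a 1-Lipschitz function that vanishes at zero at most doubles $\mathbb E\sup_f|\sum_i\sigma_if(x_i)|$ [19, Ch. 4]. Also $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$ [17]. Hence, by the Paley–Zygmund inequality, $\mathbb P(\|S\|\le\lambda)\ge0.6$ implies $\mathbb E\|S\|\le10\lambda$.

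**(F4)** Let $S_n$ be a sum of $n$ centered i.i.d. vectors. By Jensen's inequality, $\mathbb E\|S_n\|$ is nondecreasing and $\mathbb E\|S_n\|/n$ is nonincreasing. For $j\le n$, $\mathbb P(\|S_j\|>10\lambda)\le3\mathbb P(\|S_n\|>\lambda)$ [22].

## III. Problem formulation

We observe independent samples $X_1,\dots,X_N$ from an unknown distribution and solve
$$\inf_{u\in\mathcal U}\ \sup_{\mu\in\mathcal A}\int_\Omega g(u,x)\,\mu(dx).$$
An *ambiguity rule* maps the samples to the set $\mathcal A\subset\mathcal P(\Omega)$. All events involving a rule are assumed measurable.

Fix $\delta\in(0,1/20]$. A rule is *valid on* a class $\mathcal C$ if $\mathbb P_Q(Q\in\mathcal A)\ge1-\delta$ for all $Q\in\mathcal C$. Its *size at* $Q$ is the least $r$ such that $\mathbb P_Q(\operatorname{diam}_{W_p}\mathcal A\le r)\ge1-\delta$. A statistic $\varepsilon$ is a *valid radius* if the $W_p$ ball of radius $\varepsilon$ around the empirical distribution is valid on $\mathcal P(\Omega)$.

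Prior density bounds are modeled by the *band*
$$\mathcal B(P):=\{Q\in\mathcal P(\Omega):\ P/2\le Q\le2P\}.$$
If $P$ has a density $\rho$, this is [1, Assumption 3.1] with $\rho_{\rm low}=\rho/2$ and $\rho_{\rm up}=2\rho$. We also allow $P$ to be singular.

Put $t:=\ln(1/\delta)$ and $\eta:=\min\{1,t/N\}$. Our results are expressed through
$$\begin{aligned}
e_N(P)&:=\mathbb E_PW_p(P_N,P),\\
\omega(P)&:=\sup\{W_p(P,Q):Q\in\mathcal P(\Omega),\ H^2(P,Q)\le\eta/10\},\\
\omega^\circ(P)&:=\sup\{W_p(P,Q):Q\in\mathcal B(P),\ H^2(P,Q)\le\eta/10\}.
\end{aligned}$$
The last two are local versions of the modulus of Donoho and Liu [6]. Take $Q=(1-\eta/10)P+(\eta/10)\delta_z$, where $z$ is a suitable endpoint of a diameter of $\Omega$. Since $W_p\ge W_1$, this gives
$$\omega(P)\ge\eta\operatorname{diam}(\Omega)/20.\tag{2}$$

*Problem formulation:* Find one valid radius that has the smallest possible order at every $P$. Determine the smallest size that a rule of any form can guarantee on $\mathcal B(P)$.

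## IV. Self-calibrated ambiguity sets

We set part of the data aside as a reference and measure its error against blocks of the remaining data. Each block receives one adversarial point, which accounts for mass that the samples have missed. Confidence regions built from extremes over independent blocks also appear in [16].

Let $s:=\lceil t/7\rceil$ and $k:=143s$, and note that $s\le t/2$. If $N<2k$, set $\widehat\varepsilon:=\operatorname{diam}\Omega$. Otherwise, divide the first $km$ samples into $k$ blocks of size $m:=\lfloor N/(2k)\rfloor$. Let $\nu$ be the empirical distribution of the other $N-km$ samples. For a set $S$ of $s$ blocks, let $\mu_S$ be the empirical distribution of their union, and put
$$\mu_{S,z}:=\frac{m\mu_S+\delta_z}{m+1},\qquad z\in\Omega.$$
With $\widehat\mu$ the empirical distribution of all the samples, define
$$\widehat\varepsilon:=W_p(\widehat\mu,\nu)+\max_{|S|=s}\ \max_{z\in\Omega}W_p(\mu_{S,z},\nu).\tag{3}$$
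The ambiguity set is $\widehat{\mathcal A}:=\{\mu:W_p(\widehat\mu,\mu)\le\widehat\varepsilon\}$. The number of sets $S$ is at most $(143e)^s\le404/\delta$.

Remark 4.1: ***(Computation).*** Each distance in (3) is given by a finite transport problem. One may restrict $z$ to a net of mesh $h=\eta\operatorname{diam}\Omega$ and add $h$ to the radius. By (2), the result lies between $\widehat\varepsilon$ and $\widehat\varepsilon+20\omega(P)$, so the guarantees below persist. For $\Omega\subset\mathbb R^d$ with $d$ fixed, the number of transport problems is then polynomial in $N$ and $1/\delta$. Since $\widehat{\mathcal A}$ is an ordinary Wasserstein ball, the reformulations of [11], [21] apply to it. □

## V. Probabilistic guarantees

Coverage requires control of only one Kantorovich potential.

Theorem 5.1: ***(Coverage).*** The radius $\widehat\varepsilon$ is valid.

*Proof.* We may assume $N\ge2k$. Let $P$ generate the data, and condition on the samples that form $\nu$. Let $(\varphi,\psi)$ attain (1) for the pair $(P,\nu)$, and let $z$ maximize $\varphi$. The variables $\varphi(z)-\varphi(X_i)$ in the blocks are independent and nonnegative, with mean $\gamma=\varphi(z)-P\varphi$.

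Call a block good if these variables sum to at most $(m+1)\gamma$ over it. By (F1), the number of good blocks dominates a binomial variable with mean $11s$. By Chernoff's bound, it is less than $s$ with probability at most $e^{-11s}(11e)^s\le e^{-7s}\le\delta$.

If $S$ consists of good blocks, then $\mu_{S,z}\varphi\ge\varphi(z)-\gamma=P\varphi$. Therefore
$$W_p^p(\mu_{S,z},\nu)\ge\mu_{S,z}\varphi-\nu\psi\ge P\varphi-\nu\psi=W_p^p(P,\nu).$$
The triangle inequality now gives $W_p(\widehat\mu,P)\le\widehat\varepsilon$. ∎

To bound the radius, we replace $W_p$ by a norm adapted to a base measure and a scale. For $f\in C(\Omega)$, let
$$Df(x):=\max_{y\in\Omega}\{|f(x)-f(y)|-|x-y|^p\}\ge0.$$
This is an additive analogue of the pointwise gradients of Hajłasz [14]. It satisfies $D(\lambda f)\le\lambda Df$ for $\lambda\in[0,1]$. For $r>0$ and signed measures $\xi$ of total mass zero, define
$$\mathcal F_{P,r}:=\{f\in C(\Omega):Pf=0,\ P(Df)\le r^p\},\qquad\|\xi\|_{P,r}:=\sup_{f\in\mathcal F_{P,r}}\xi f.$$
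Centering and rescaling an arbitrary $g\in C(\Omega)$ gives
$$\xi g\le\|\xi\|_{P,r}\max\{1,P(Dg)/r^p\}.\tag{4}$$

Proposition 5.2: ***(Linearization at an arbitrary measure).*** For all $P,\mu\in\mathcal P(\Omega)$ and $r>0$,
$$\|\mu-P\|_{P,r}\le W_p^p(\mu,P)+r^p,\tag{5a}$$
$$W_p(\mu,P)\le4p\max\{r,\ r^{1-p}\|\mu-P\|_{P,r}\}.\tag{5b}$$

*Proof.* For (5a), integrate $|f(x)-f(y)|\le|x-y|^p+Df(x)$ against an optimal coupling of $P$ and $\mu$.

For (5b), let $\tau:=1/(2\max\{1,r^{-p}\|\mu-P\|_{P,r}\})$ and $\mu':=\tau\mu+(1-\tau)P$. Then $\mu'\ge P/2$ and $\|\mu'-P\|_{P,r}\le r^p/2$. Let $(\varphi,\psi)$ attain $T:=W_p^p(\mu',P)$ in (1), and put
$$f(z):=\min_x\{\psi(x)+2^{p-1}|x-z|^p\}.$$
Since $|x-x'|^p\le2^{p-1}(|x-z|^p+|z-x'|^p)$, we have for all $x,z$ that
$$\varphi(x)-2^{p-1}|x-z|^p\le f(z)\le\psi(x)+2^{p-1}|x-z|^p.$$
Thus $\varphi\le f\le\psi$, and $g:=2^{1-p}f$ satisfies $Dg\le2^{1-p}(\psi-\varphi)$. Furthermore,
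$$(\mu'-P)f=T+\mu'(f-\varphi)+P(\psi-f)\ge T+\tfrac12P(\psi-\varphi).$$
Together with (4), this yields
$$2^{1-p}T+\tfrac12P(Dg)\le(\mu'-P)g\le\tfrac12r^p+\tfrac12P(Dg).$$
Hence $W_p(\mu',P)\le2r$.

We return to $\mu$ by an absorption argument of the kind used in [12]. Convexity gives
$$W_p(\mu,\mu')\le(1-\tau)^{1/p}W_p(\mu,P)\le(1-\tau/p)W_p(\mu,P).$$
By the triangle inequality, $W_p(\mu,P)\le(p/\tau)W_p(\mu',P)\le2pr/\tau$. ∎

Lemma 5.3: ***(Comparison within a band).*** Let $Q\in\mathcal B(P)$. Then $\|\cdot\|_{Q,r}\le2\|\cdot\|_{P,r}$. Moreover, every seminorm satisfies $\mathbb E_Q\|Q_N-Q\|\le4\,\mathbb E_P\|P_N-P\|$.

*Proof.* The first claim follows from (4), because $P(Df)\le2Q(Df)$.

For the second, toss $N$ fair coins. Draw $X_i,X_i'$ independently from $Q$ if coin $i$ shows heads, and from $2P-Q$ otherwise. Each of the two sequences is i.i.d. with law $P$, so
$$\mathbb E\Big\|\sum_i(\delta_{X_i}-\delta_{X_i'})\Big\|\le2N\,\mathbb E_P\|P_N-P\|.$$
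Condition on the coins and on those $X_i$ whose coin shows heads. The conditional mean of the sum is $\sum_{\rm heads}(\delta_{X_i}-Q)$. Given $L$ heads, its expected norm is at least $L\,\mathbb E_Q\|Q_N-Q\|$ by (F4). Jensen's inequality and $\mathbb EL=N/2$ complete the proof. ∎

The next lemma converts the moduli into bounds on the functions in $\mathcal F_{P,r}$. Given $P$ and $r$, put $b:=20r^p/\eta$. Let $\bar f$ denote $f$ clipped to $[-b,b]$, and define $[\xi]:=\sup_{f\in\mathcal F_{P,r}}|\xi\bar f|$.

Lemma 5.4: ***(Concentration of the clipped norm).*** Let $r>0$ and $r\ge\omega^\circ(P)$.

(i) Each $f\in\mathcal F_{P,r}$ satisfies $P|f-\bar f|\le8r^p$ and $P\bar f^2\le8br^p$. If $r\ge\omega(P)$, then $\bar f=f$, so that $[\cdot]=\|\cdot\|_{P,r}$.

(ii) Assume also one of the following conditions:

- (a) $r\ge\omega(P)$ and $\mathbb P_P(W_p(P_N,P)\le r)\ge1/2$;
- (b) $r\ge100e_N(P)$.

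Then $\mathbb E_P[P_N-P]\le Cr^p$. Moreover, for $Q\in\mathcal B(P)$ and $N/572\le n\le N$,
$$\mathbb P_Q([Q_n-Q]\le Cr^p)\ge1-\delta^5.\tag{6}$$

*Proof.* (i) Let $\gamma:=P(f\bar f)/b$. Then $P|f-\bar f|\le\gamma$ and $P\bar f^2\le b\gamma$. If $\gamma>0$, set
$$\lambda:=\min\{1/4,\,2\sqrt{r^p/\gamma}\},\qquad Q:=\big(1+\lambda(\bar f-P\bar f)/b\big)P.$$
This measure lies in $\mathcal B(P)$, and $H^2(P,Q)\le\lambda^2\gamma/(2b)\le\eta/10$. By (5a), $\lambda\gamma=(Q-P)f\le2r^p$. Either value of $\lambda$ gives $\gamma\le8r^p$.

If $r\ge\omega(P)$, apply (5a) to $(1-\eta/10)P+(\eta/10)\delta_z$. This gives $|f(z)|\le b$ for every $z$.

(ii) Let $Z$ be either $[P_N-P]$ or $Z':=\sup_f|N^{-1}\sum_i\sigma_i\bar f(X_i)|$. By (F2), part (i), and $1/N\le\eta$, we have $\operatorname{Var}Z\le Cr^p(r^p+\mathbb EZ)$. Chebyshev's inequality therefore gives the implication
$$\mathbb P(Z\le\lambda)\ge1/4\quad\Longrightarrow\quad\mathbb EZ\le C(\lambda+r^p).\tag{7}$$
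In case (a), (5a) shows that $[P_N-P]\le2r^p$ with probability at least $1/2$, and (7) applies.

In case (b), write $\xi_i=\delta_{X_i}-P$ and $\|\cdot\|=\|\cdot\|_{P,r}$. By Markov's inequality and (5a), $\mathbb P(\|\sum_i\xi_i\|>2Nr^p)\le0.01$. Since $\sum_i\sigma_i\xi_i=2\sum_{\sigma_i=1}\xi_i-\sum_i\xi_i$, fact (F4) gives
$$\mathbb P\Big(\Big\|\sum_i\sigma_i\xi_i\Big\|>42Nr^p\Big)\le0.04.$$
On a set of samples of probability at least $1/2$, the conditional probability of this event is at most $0.08$. For those samples, (F3) gives $\mathbb E_\sigma Z'\le840r^p$. Thus $Z'\le1680r^p$ with probability at least $1/4$. By symmetrization and (7), $\mathbb E[P_N-P]\le2\mathbb EZ'\le Cr^p$.

It remains to prove (6). If $\eta=1$, it is immediate because $[Q_n-Q]\le2b$. Otherwise $\eta=t/N$. Lemma 5.3 and (F4) give $\mathbb E_Q[Q_n-Q]\le Cr^p$. Apply (F2) with $v=16br^p$, $B=2b$, and $u=5t$. ∎

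Theorem 5.5: ***(Size of the radius).*** For every $P\in\mathcal P(\Omega)$ and $Q\in\mathcal B(P)$, and in particular for $Q=P$,
$$\mathbb P_Q\big(\widehat\varepsilon\le Cp\,(e_N(P)+\omega(P))\big)\ge1-\delta.$$

*Proof.* If $N<2k$, then $\eta\ge1/143$ and the claim follows from (2). Otherwise $\eta=t/N$, $ms\ge N/572$, and $1/(m+1)\le143\eta$.

Take $r:=100e_N(P)+\omega(P)$. Apply (6) to $\widehat\mu$, to $\nu$, and to each $\mu_S$. With probability at least $1-406\delta^4\ge1-\delta$, all these measures are within $Cr^p$ of $Q$ in $\|\cdot\|_{P,r}$. So is each $\mu_{S,z}$, because
$$\frac{\|\delta_z-Q\|_{P,r}}{m+1}\le2b\cdot143\eta\le Cr^p.$$
By Lemma 5.3 and (5b) with base measure $Q$, every measure in (3) is within $Cpr$ of $Q$ in $W_p$. The triangle inequality bounds $\widehat\varepsilon$. ∎

## VI. Optimality analysis

We first compare $\widehat\varepsilon$ with other radii. The competitor may be designed for one particular $P$, provided that it remains valid.

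Theorem 6.1: ***(Optimality at every distribution).*** Let $P\in\mathcal P(\Omega)$.

(i) A rule valid on $\mathcal P(\Omega)$ has size at least $\omega(P)$ at $P$. A rule valid on $\mathcal B(P)$ has size at least $\omega^\circ(P)$ at $P$.

(ii) If a valid radius $\varepsilon$ satisfies $\mathbb P_P(\varepsilon\le r_0)\ge1-\delta$, then $e_N(P)+\omega(P)\le Cp\,r_0$.

*Proof.* (i) Let $Q$ belong to the relevant class, and suppose that $W_p(P,Q)$ exceeds the size at $P$. The event $\{Q\in\mathcal A\}$ has probability at most $2\delta$ under $P$ and at least $1-\delta$ under $Q$. Applying the Cauchy–Schwarz inequality on this event and on its complement gives
$$(1-H^2(P,Q))^N\le(1+\sqrt2)\sqrt\delta<\delta^{1/5}.$$
Since $(1-\eta/10)^N\ge e^{-N\eta/5}\ge\delta^{1/5}$, it follows that $H^2(P,Q)>\eta/10$.

(ii) Part (i) gives $r:=2r_0\ge\omega(P)>0$. Also $\mathbb P_P(W_p(P_N,P)\le r)\ge1-2\delta$. Case (a) of Lemma 5.4 yields $\mathbb E_P\|P_N-P\|_{P,r}\le Cr^p$. Taking expectations in (5b) gives $e_N(P)\le Cpr$. ∎

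We now let the competitor choose any set and tell it the band. Define $r^\circ(P)$ as the infimum, over rules valid on $\mathcal B(P)$, of the supremum of their size over $\mathcal B(P)$.

Theorem 6.2: ***(The value of density bounds).*** Let $\Omega\subset\mathbb R^d$. For every $P\in\mathcal P(\Omega)$, $N\ge1$, and $\delta\le1/20$,
$$c_p\Big(\frac1d\sup_{Q\in\mathcal B(P)}e_N(Q)+\omega^\circ(P)\Big)\le r^\circ(P)\le Cp\,\big(e_N(P)+\omega^\circ(P)\big).$$

The lower bound also applies under any density bounds that contain a band. For example, it applies under [1, Assumption 3.1] whenever $P$ has a density $\rho$ with $2\rho_{\rm low}\le\rho\le\rho_{\rm up}/2$.

Corollary 6.3: ***(Local minimaxity).*** Let $\Omega\subset\mathbb R^d$ and $P\in\mathcal P(\Omega)$. The worst-case size of $\widehat{\mathcal A}$ over $\mathcal B(P)$ is at most $C_pd$ times that of any rule valid on $\mathcal P(\Omega)$. Moreover,
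$$\sup_{Q\in\mathcal B(P)}\mathbb E_QW_p(Q_N,Q)\le C_pd\ \inf_{\widehat Q}\sup_{Q\in\mathcal B(P)}\mathbb E_QW_p(\widehat Q,Q),$$
where the estimator $\widehat Q$ may depend on $P$.

*Proof.* The first claim combines Theorems 5.5, 6.1(i), and 6.2. For the second, take $\delta=1/20$. By Markov's inequality, the ball around $\widehat Q$ whose radius is twenty times its worst-case risk is valid on $\mathcal B(P)$. Apply Theorem 6.2. ∎

The lower bound in Theorem 6.2 needs three lemmas. Fix $P$ and a rule that is valid on $\mathcal B(P)$, with size at most $r_0>0$ throughout $\mathcal B(P)$. Put $A:=648\cdot16^p$. For real $K\in[A,AN]$, define
$$a:=\frac1{16}\sqrt{\frac K{AN}},\qquad\ell(x):=\min\{h\ge0:P(\{y:|x-y|\le h\})\ge1/K\}.$$
The function $\ell$ is 1-Lipschitz. It is the local scale that underlies the distance to a measure [4]. The first lemma is a version of Assouad's hypercube argument that does not require an additive loss.

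Lemma 6.4: ***(Undetectable perturbations are small).*** Let $\pi_i$ be finitely many nonnegative measures with $\sum_i\pi_i\le P$ and masses $\alpha_i\le2/K$. Define
$$Z_\sigma:=1+a\sum_i\sigma_i\alpha_i,\qquad Q_\sigma:=\frac1{Z_\sigma}\Big(P+a\sum_i\sigma_i\pi_i\Big).$$
Then $Q_\sigma\in\mathcal B(P)$ and $\mathbb P_\sigma(W_p(Q_\sigma,P)\le4r_0)\ge0.6$.

*Proof.* Membership in the band follows from $a\le1/16$.

Superpose independent Poisson processes with intensities $16N(1+a\sigma_i)\pi_i$ and $16N(P-\sum_i\pi_i)$. The total intensity is $16NZ_\sigma Q_\sigma$, which has mass at least $15N$. There are therefore at least $N$ points with probability at least $0.99$. In that case, apply the rule to $N$ of the points, selected and ordered at random. These are i.i.d. with law $Q_\sigma$. Otherwise, output the empty set.

The two possible laws of the $i$th process have squared affinity
$$\exp\big(-16N\alpha_i(\sqrt{1+a}-\sqrt{1-a})^2\big)\ge1-32N\alpha_ia^2\ge3/4.$$
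Their total variation distance is thus at most $1/2$. Consequently, the $i$th process can be generated by tossing a fair coin and, on heads, sampling from a law that does not depend on $\sigma_i$.

Let $\sigma'$ be an independent copy of $\sigma$. Let $\sigma''$ agree with $\sigma'$ at the heads and with $\sigma$ elsewhere. The pairs $(\sigma,\text{data})$ and $(\sigma'',\text{data})$ have the same law. Hence, with probability at least $1-3\delta-0.02$, the output contains both $Q_\sigma$ and $Q_{\sigma''}$ and has diameter at most $r_0$. Since $(\sigma',\sigma'')$ has the same law as $(\sigma,\sigma'')$, the triangle inequality gives
$$\mathbb P(W_p(Q_\sigma,Q_{\sigma'})\le2r_0)\ge1-6\delta-0.04\ge0.66.$$

Fixing a suitable $\sigma'$, we obtain a ball of radius $2r_0$ that contains $Q_\sigma$ with probability at least $0.66$. For some $\sigma$, this ball contains both $Q_\sigma$ and $Q_{-\sigma}$. Being convex, it also contains $P=(Z_\sigma Q_\sigma+Z_{-\sigma}Q_{-\sigma})/2$. ∎

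The dimension enters only through the next lemma.

Lemma 6.5: ***(The local scale cannot be resolved).*** We have $(P\ell^p)^{1/p}\le C_pd\,r_0/a$.

*Proof.* Assume $L:=P\ell^p>0$, and let $E_j:=\{2^j\le\ell<2^{j+1}\}$ for $j\in\mathbb Z$. There is a finite set $\mathcal J$ of integers of equal parity such that $\sum_{j\in\mathcal J}2^{jp}P(E_j)\ge2^{-p}L/3$.

For each $j\in\mathcal J$, we use random ball carving [3] with radius $h=2^j/8$ and margin $w=h/(4d)$. Draw a sequence of independent uniform centers in a box that contains the $2h$-neighborhood of $\Omega$. Each center defines a cluster, namely its ball of radius $h$ minus the earlier balls. The open $w$-ball around $x\in\Omega$ lies in one cluster if the first center within $h+w$ of $x$ is within $h-w$ of $x$. This has probability
$$\Big(\frac{h-w}{h+w}\Big)^d\ge1-\frac{2dw}h=\frac12.$$
The *core* of a cluster is the set of points of $E_j$ whose open $w$-ball lies in that cluster. For some realization, finitely many nonempty cores have total mass at least $P(E_j)/3$.

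List the cores for all $j\in\mathcal J$ as $V_i$, with margins $w_i$. Let $U_i$ be the open $w_i$-neighborhood of $V_i$ in $\Omega$. If $V_i$ comes from level $j$, then $0.9\cdot2^j<\ell<2.1\cdot2^j$ on $U_i$. The $U_i$ are therefore disjoint across levels, and they are disjoint within a level by construction. Also $\alpha_i:=P(V_i)<1/K$, because $V_i\subset E_j$ has diameter at most $2^j/4$. We have
$$\Sigma_V:=\sum_iw_i^p\alpha_i\ge\frac{L}{9(64d)^p},\qquad\Sigma_U:=\sum_iw_i^pP(U_i)\le\frac L{(16d)^p}\le9\cdot4^p\,\Sigma_V.$$

Apply Lemma 6.4 with $\pi_i=P|_{V_i}$. Since $\sum_i\alpha_i^2\le1/A$, Chebyshev's inequality gives $|\sum_i\sigma_i\alpha_i|\le\sqrt{2/A}=4^{-p}/18$ with probability at least $1/2$. Fix signs for which this holds and $W_p(Q_\sigma,P)\le4r_0$. Define
$$f(x):=\sum_i\sigma_iw_i^{p-1}(w_i-\operatorname{dist}(x,V_i))_+,\qquad G:=\sum_iw_i^{p-1}\mathbf 1_{U_i}.$$
Since $|Pf|\le\Sigma_U$,
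$$(Q_\sigma-P)f=\frac a{Z_\sigma}\Big(\Sigma_V-Pf\sum_i\sigma_i\alpha_i\Big)\ge\frac{a\Sigma_V}3.$$
On the other hand, $|f(x)-f(y)|\le|x-y|(G(x)+G(y))$. Integrate this against an optimal coupling, and use Hölder's inequality and $Q_\sigma\le2P$. This gives
$$(Q_\sigma-P)f\le3W_p(Q_\sigma,P)\,\Sigma_U^{1-1/p}\le C_pr_0\Sigma_V^{1-1/p}.$$
Thus $\Sigma_V^{1/p}\le C_pr_0/a$, and the claim follows. ∎

Lemma 6.6: ***(Pieces of nearly equal mass).*** For each $r>0$, there is a finite decomposition $P=\sum_i\alpha_i\bar\pi_i$ into probability measures $\bar\pi_i$, with $\alpha_i\in[1/K,2/K]$, such that
$$\sum_i\alpha_i\iint|x-y|^p\,d\bar\pi_i\,d\bar\pi_i\le4^p\,P\big((\ell+r)^p\big).$$

*Proof.* Successively choose $z_j$ to minimize $\ell$ over the compact set
$$\{x\in\Omega:|x-z_{j'}|\ge2(\ell(x)+r)\text{ for all }j'<j\},$$
until this set is empty. The values $\ell(z_j)$ are nondecreasing, so distinct centers satisfy $|z_j-z_{j'}|>2\max\{\ell(z_j),\ell(z_{j'})\}$. The closed balls of radius $\ell(z_j)$ around the $z_j$ are therefore disjoint. Each has mass at least $1/K$, so the process stops.

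Each of these balls lies in the Voronoi cell of its center. Each $x\in\Omega$ is within $2(\ell(x)+r)$ of its nearest center. For every Voronoi cell $V$, with ties broken by index, divide $P|_V$ into $\lfloor KP(V)\rfloor$ identical parts. The triangle inequality through the center of the cell gives the bound. ∎

These lemmas control bounded perturbations of the pieces, whereas an empirical distribution may put many points in one piece. Bounding the largest count would cost a logarithmic factor. We avoid this by comparing the second, third, and later points of each piece with sparser copies of the whole sampling process.

*Proof of Theorem 6.2.* Put $r:=dr_0$ and $\|\cdot\|:=\|\cdot\|_{P,r}$. For real $n>0$, let
$$M(n):=\mathbb E\Big\|\sum_x\sigma_x(\delta_x-P)\Big\|,$$
where the sum runs, with multiplicity, over a Poisson process of intensity $nP$. Discarding points independently of the signs cannot increase this expectation, by (F3). By (5a), $M(n)\le n(\operatorname{diam}(\Omega)^p+r^p)$. Hence
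$$\Gamma:=\sup_{0<\tau\le1}\frac{M(\tau N)}{N\tau^{1/(2p)}}<\infty.$$

Fix $n=\tau N$ with $0<\tau\le1$, and choose $K:=A\max\{1,N\tau^{1/p}\}$. Then
$$a=\tfrac1{16}\max\{N^{-1/2},\tau^{1/(2p)}\},\qquad K=256ANa^2,\qquad K\ge An.$$
Take the decomposition of Lemma 6.6. Realize the Poisson process by independent counts $N_i$, which are Poisson with means $n\alpha_i$, and by independent points $Y_{i,1},Y_{i,2},\dots$ with law $\bar\pi_i$. The sum that defines $M(n)$ is $\sum_{u\ge1}T_u$, where
$$T_u:=\sum_i\mathbf 1_{\{N_i\ge u\}}\sigma_{i,u}(\delta_{Y_{i,u}}-P).$$

*Step 1: The first point of each piece.* For $f\in\mathcal F_{P,r}$ and $x\in\Omega$,
$$|f(x)-\bar\pi_if|\le\int|x-y|^p\,\bar\pi_i(dy)+\bar\pi_i(Df),\qquad\sum_i\bar\pi_i(Df)\le Kr^p.$$
The process is nonempty with probability at most $\min\{1,n\}$, and $\mathbb P(N_i\ge1)\le n\alpha_i$. Replace each $\delta_{Y_{i,1}}$ by $\bar\pi_i$, and use (F3) with $1/\alpha_i\le K$. We obtain
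$$\mathbb E\|T_1\|\le4^pn\,P\big((\ell+r)^p\big)+\min\{1,n\}K\Big(r^p+\mathbb E\Big\|\sum_i\sigma_i\alpha_i(\bar\pi_i-P)\Big\|\Big).$$
With $\pi_i=\alpha_i\bar\pi_i$, the last sum equals $Z_\sigma(Q_\sigma-P)/a$. By Lemma 6.4 and (5a), its norm is at most $C_pr^p/a$ with probability at least $0.6$. By (F3), its expected norm is also at most $C_pr^p/a$. Lemma 6.5 bounds the first term, and so
$$\mathbb E\|T_1\|\le C_pr^p\big(na^{-p}+\min\{1,n\}Na\big)\le C_pr^pN\tau^{1/(2p)}.\tag{8}$$
The last step uses $a^{-p}\le16^p\tau^{-1/2}$, $\min\{1,n\}N^{-1/2}\le\tau^{1/2}$, and $\tau^{1/2}\le\tau^{1/(2p)}$.

*Step 2: The later points.* Let $\theta:=2/A\le9^{-p}$, so that $n\alpha_i\le\theta$. For $u\ge2$,
$$\mathbb P(N_i\ge u)\le\frac{(n\alpha_i)^u}{u!}\le\tfrac12\theta^{u-1}n\alpha_i\le1-e^{-\theta^{u-1}n\alpha_i}.$$
The right-hand side is the probability that piece $i$ is occupied in a process of intensity $\theta^{u-1}nP$. In that process, keep only the first point of each occupied piece, and retain it independently with the appropriate probability. The resulting signed sum has the law of $T_u$. Therefore
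$$\mathbb E\|T_u\|\le M(\theta^{u-1}n)\le3^{-(u-1)}\,\Gamma N\tau^{1/(2p)}.\tag{9}$$

*Step 3: The lower bound.* Sum (8) and (9) over $u$, and take the supremum over $\tau$. This gives $\Gamma\le C_pr^p+\Gamma/2$, so $M(N)\le C_pNr^p$.

A Poisson variable with integer mean $N$ is at least $N$ with probability at least $1/2$. Symmetrization and (F3) thus give
$$\mathbb E_P\|P_N-P\|\le4M(N)/N\le C_pr^p.$$
For $Q\in\mathcal B(P)$, Lemma 5.3 yields $\mathbb E_Q\|Q_N-Q\|_{Q,r}\le C_pr^p$. By (5b), $e_N(Q)\le C_pr=C_pd\,r_0$. Theorem 6.1(i) gives $\omega^\circ(P)\le r_0$. Letting $r_0$ decrease to $r^\circ(P)$ proves the lower bound.

*Step 4: The upper bound.* Now take $r:=100e_N(P)+\omega^\circ(P)$. If $r=0$, then $P$ is a point mass, $\mathcal B(P)=\{P\}$, and there is nothing to prove. Otherwise, consider the rule
$$\mathcal A:=\{\mu\in\mathcal B(P):[\widehat\mu-\mu]\le Cr^p\},$$
with the constant of (6). It is valid on $\mathcal B(P)$. Any $\mu,\mu'\in\mathcal A$ satisfy $|\mu-\mu'|\le2P$, so Lemma 5.4(i) gives
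$$\|\mu-\mu'\|_{P,r}\le[\mu-\mu']+16r^p\le Cr^p.$$
By Lemma 5.3 and (5b) with base measure $\mu'$, we conclude that $W_p(\mu,\mu')\le Cpr$. ∎

Proposition 6.7: ***(The factor $d$ is necessary).*** Let $P$ be uniform on the Euclidean cube $[0,1]^d$, with $d\ge3$, $1\le p\le2$, and $\delta=1/20$. For all sufficiently large $N$,
$$r^\circ(P)\le500\,e_N(P)/d.$$

*Proof.* Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. The balls of radius $(2Nv_d)^{-1/d}$ around the samples cover at most half of the cube. Hence $e_N(P)\ge(Nv_d)^{-1/d}/4$.

Write $h_\kappa$, $\kappa\in\{0,1,\dots\}^d$, for the coefficients of a function $h$ in the orthonormal cosine basis, and let
$$\|h\|_{-1}^2:=\sum_{\kappa\ne0}\frac{h_\kappa^2}{\pi^2|\kappa|^2}.$$
For densities $q,q'\ge1/2$, the Benamou–Brenier formula along the linear path gives $W_2(q,q')\le\sqrt2\,\|q-q'\|_{-1}$; see [25].

Let $\widehat q$ retain the empirical coefficients with $|\kappa|\le\Lambda:=2(N/v_d)^{1/d}$. For $q\in\mathcal B(P)$, each of them has variance at most $2/N$, and $\sum_{\kappa\ne0}q_\kappa^2\le1$. Lattice point counting gives
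$$\sum_{0<|\kappa|\le\Lambda}|\kappa|^{-2}\sim\frac d{d-2}N\Lambda^{-2}\qquad(N\to\infty).$$
Therefore $\mathbb E\|\widehat q-q\|_{-1}^2\le(7+o(1))/(\pi\Lambda)^2\le\Lambda^{-2}$ for large $N$, uniformly in $q$.

By Markov's inequality, the set $\{q'\in\mathcal B(P):\|q'-\widehat q\|_{-1}\le\sqrt{20}/\Lambda\}$ is valid on $\mathcal B(P)$. Its $W_p$ diameter is at most
$$7(v_d/N)^{1/d}\le28v_d^{2/d}e_N(P)\le500\,e_N(P)/d.\qquad∎$$

## VII. Placement of service stations

The example in [1] places one assistance station on a road. More generally, for stations $u=(u_1,\dots,u_L)\in\Omega^L$, consider the cost
$$J(u,\mu):=\Big(\int\min_l|x-u_l|^p\,\mu(dx)\Big)^{1/p}.$$
By Minkowski's inequality, $J(u,\cdot)$ is 1-Lipschitz in $W_p$. Let $\widehat u$ minimize the worst-case cost over $\widehat{\mathcal A}$, with value $\widehat J$. By Theorems 5.1 and 5.5, with probability at least $1-2\delta$ and simultaneously for all $L$,
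$$J(\widehat u,P)\le\widehat J\le\min_uJ(u,P)+Cp\,(e_N(P)+\omega(P)).$$

The gain over a radius fixed in advance can be polynomial in $N$. Take $\Omega=[0,1]^d$ with $3\le d<2p$. If $P$ has two equal atoms at unit distance, moving mass of order $\sqrt\eta$ between them shows that $\omega(P)\ge c_p\eta^{1/(2p)}$. By Theorem 6.1, every deterministic valid radius is at least of this order.

Now let $P$ be uniform, so that $e_N(P)=O(N^{-1/d})$ [13]. Here the implied constants depend on $p$ and $d$. Partition $\Omega$ into cubes with side between $\eta^{1/d}$ and $2\eta^{1/d}$. Suppose that $H^2(P,Q)\le\eta/10$, and let $1+h$ be the histogram of $Q$ on these cubes. Passing to histograms does not increase $H$, and each cube has mass at least $\eta$. Hence $|h|\le2$ and $\|h\|_{L^2}^2=O(\eta)$, so $\|h\|_{L^d}=O(\eta^{1/d})$. The bound $W_p((1+h)P,P)\le p\|h\|_{\dot W^{-1,p}}$ of [18] and the Sobolev–Poincaré inequality give $W_p((1+h)P,P)=O(\eta^{1/d})$. The same order bounds the distance from $Q$ to its histogram, so $\omega(P)=O(\eta^{1/d})$.

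Thus, whenever the true density lies between $1/2$ and $2$, we have $\widehat\varepsilon=O(\eta^{1/d})$ with probability at least $1-\delta$. The rule is not told these bounds. For quadratic cost in three dimensions and fixed $\delta$, the order improves from $N^{-1/4}$ to $N^{-1/3}$.

## VIII. Conclusions

On a compact metric space, the best valid radius around the empirical distribution is $e_N(P)+\omega(P)$ up to factors that depend only on $p$, and one data-driven radius attains it at every $P$. In $\mathbb R^d$, factor-two density bounds replace $\omega$ by $\omega^\circ$ and improve the remaining term by at most $C_pd$. Smoothness information can give larger gains [5], [23], because it excludes the rough densities that a band contains. Our results do not cover unbounded supports, $p=\infty$, or density bounds too narrow to contain a band. Finding constants small enough for routine use also remains open.
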